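\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{A quantum joint typicality decoder for multiple access channels: intersections without additive loss and exponentially large unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical decoders are built from intersections and unions of typical sets. We construct quantum counterparts of both operations for any number of independent senders, in finite dimensions. Suppose that each set of senders has a test which rejects all states in which those senders are decoupled, and that the false alarm thresholds multiply over the senders. We show that one projector on the same space meets all the thresholds and obeys the union bound as an operator inequality, up to a factor depending only on the number of senders. There is no additive term, ancilla or tilting. A qubit example shows that this fails for general thresholds. We then show that the exponentially many tests of a random code can be measured jointly on every state, provided that they almost commute in pairs and satisfy a packing condition. As applications, we obtain nearly matching one-shot bounds for entanglement-assisted multiple access channels, and the list-decoding capacity region, under average error, of classical-quantum multiple access channels with an entangled jammer who knows all the codewords.
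\end{abstract}

\section{Introduction}
Consider $k$ senders who use independent random codebooks over a classical channel. A wrong message tuple differs from the true one on some nonempty set $V\subseteq[k]$. For each $V$ there is a typical set $\mathcal T_V$, which is likely for the true inputs and output, and unlikely when the inputs in $V$ are redrawn. The decoder uses these sets in two steps. It first forms their intersection $\mathcal T^\star$, which inherits every false alarm bound and satisfies
\begin{equation}\label{classical}
1-\mathbf 1_{\mathcal T^\star}\le\sum_V(1-\mathbf 1_{\mathcal T_V}).
\end{equation}
It then lists all message tuples that lie in $\mathcal T^\star$ together with the output. This list is controlled by a union bound over exponentially many events. Both steps make sense for every output, including one chosen by an adversary.

Warsi and Dasgupta \cite{WD} asked for quantum measurements that behave like these intersections and unions. The entanglement-assisted multiple access channel and adversarial communication were among their motivations. Using Jordan's lemma, they merge two projectors of type I error $\eps$ at the cost of adding $4\sqrt2\,\eps^{1/4}$ to one of the false alarm probabilities. Such a term cannot be summed over a large codebook. Moreover, for arbitrary alternative hypotheses some loss is unavoidable, even in the exponent \cite{MSW}.

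We show that the loss disappears for the alternatives and thresholds that occur in multiple access decoding. Let $A_1,\dots,A_k,B$ be finite-dimensional quantum systems and let $\omega_i$ be a state on $A_i$. For $V\subseteq[k]$, put $\omega_V:=\bigotimes_{i\in V}\omega_i$ and
\[
\E_V(T):=\I_{A_V}\otimes\tr_{A_V}[\omega_VT].
\]
For a test $0\preceq T\preceq\I$, the inequality $\E_V(T)\preceq p\,\I$ says that $\tr[T(\omega_V\otimes\sigma)]\le p$ for every state $\sigma$ of the remaining systems. Throughout, $c_k$ denotes a constant that depends only on $k$ and may change from line to line.

\begin{theorem}[Intersection]\label{inter}
Let $w_1,\dots,w_k>0$ and $w_V:=\prod_{i\in V}w_i$. For every nonempty $V\subseteq[k]$, let $T_V$ be a test on $A_1\cdots A_kB$ with $\E_V(T_V)\preceq\I/w_V$. Then there is a projector $\Pi^\star$ on the same space such that
\begin{align}
\I-\Pi^\star&\preceq c_k\sum_{V\ne\emptyset}(\I-T_V),\label{i1}\\
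\E_V(\Pi^\star)&\preceq c_k\,\I/w_V\qquad\text{for every }V\ne\emptyset.\label{i2}
\end{align}
\end{theorem}

Inequality \eqref{i1} is the operator form of \eqref{classical}. It does not refer to a state, and no commutation is assumed. Product thresholds are natural in coding, because about $\prod_{i\in V}M_i$ tuples differ from the true one on $V$ when the codebooks have sizes $M_i$. This hypothesis cannot simply be dropped.

\begin{proposition}\label{counter}
Theorem \ref{inter} is false if the numbers $w_V$ are allowed to be arbitrary. It already fails for $k=2$ with $A_1,A_2$ classical.
\end{proposition}

Our second theorem supplies the list. Let $X_1,\dots,X_k$ be independent random variables on finite sets $\Omega_1,\dots,\Omega_k$. In this setting $\E_V$ is the expectation over $(X_i)_{i\in V}$ with the other variables held fixed. A \emph{random code} consists of $M_i$ independent copies of $X_i$ for each $i$. Given operators $K_x$ indexed by $x\in\prod_i\Omega_i$, we write $K_\m$ for the operator of the codewords selected by the message tuple $\m\in\prod_i[M_i]$.

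\begin{theorem}[Union]\label{union}
Let $0\preceq K_x\preceq\I$ act on a finite-dimensional space $\cH$, and let $\eta\in(0,1]$, $\theta>0$. Suppose that, for all $x,x'$ and all nonempty $V$,
\begin{equation}\label{hyp}
\|[K_x,K_{x'}]\|\le\eta,\qquad \E_V(K^2)\preceq\prod_{i\in V}\frac{\eta^2e^{-\theta}}{M_i}\;\I .
\end{equation}
Put $\ell:=\max\{1,\ \theta^{-1}[1+\ln\dim\cH+2\sum_i\ln(2|\Omega_i|)]\}$ and $L:=16\ell^k$. With probability at least $1/2$ over the random code, there is a POVM whose outcome is a set $S$ of at most $L$ message tuples, with the following property. For every state $\rho$, every tuple $\m$ and every set $\mathcal B$ of tuples,
\begin{align}
\Pr\{\m\notin S\}&\le4\,\tr[\rho(\I-K_\m^2)^2]+c_kL^2\eta^{1/3},\label{u1}\\
\Pr\{S\cap\mathcal B\ne\emptyset\}&\le2\sum_{\m'\in\mathcal B}\tr[\rho K_{\m'}^2]+c_kL^2\eta^{1/3}.\label{u2}
\end{align}
\end{theorem}

The additive term in \eqref{u2} is paid once, however large $\mathcal B$ is, and $\rho$ may be chosen after the code. At block length $n$ we will take $\theta$ proportional to $n$ and $\eta\to0$. Then $L$ stays bounded and the additive terms vanish. The construction behind Theorem \ref{inter} provides operators that meet all the conditions in \eqref{hyp} at once. Together, the two theorems give a quantum joint typicality decoder that works on every received state (Corollary \ref{decoder}).

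We give two applications. Theorem \ref{ea} determines the one-shot performance of entanglement-assisted multiple access channels, up to a factor $c_k$ in the error $\eps$ and $\ln(1/\eps)$ nats per sender. Theorem \ref{jam} concerns a classical-quantum multiple access channel with finite alphabets and dimensions, whose cost-constrained jammer knows every codeword and may use entangled states. It gives a single-letter capacity region for deterministic codes with constant list size, with the error averaged over the messages. If distinct input tuples can never produce the same single-letter output state, lists of size one suffice.

\subsection{Comparison with previous works}
Simultaneous decoding for two senders was obtained in \cite{FHSSW}. Qi, Wang and Wilde \cite{QWW} reduced the entanglement-assisted problem to testing against several alternatives. Sen \cite{Sen} treated any number of senders by passing to a larger space and replacing the states by tilted ones, which turns $\eps$ into a fractional power of $\eps$. Wilde \cite{Wilde} also works with tilted states. Sen's lemma does not need product thresholds, so Theorem \ref{inter} does not contain it. Theorem \ref{inter}, on the other hand, keeps the space and the states, is linear in $\eps$, and holds for all states at once. Related typicality statements are known to fail \cite{MSW,Collins}, and Proposition \ref{counter} uses the geometric mean argument of \cite{MSW}.

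The union constructions in \cite{WD,AJWc,HLM} decide whether some test in a family accepts. Theorem \ref{union} reports which tests accept. A fixed finite family of macroscopic observables can be approximated by commuting ones \cite{Ogata}, whereas our family grows exponentially with $n$.

For one sender and a classical channel, list decoding against an informed jammer was studied in \cite{Ahl,SG}, and unique decoding under a separation condition in \cite{Ahl80,CK}. Boche, Cai and Cai \cite{BCC} treat a classical-quantum channel with one sender, an informed classical jammer and a shared secret key. The entangled jammers of \cite{BDNW,CYB} do not know the codeword. Arbitrarily varying classical-quantum multiple access channels with an uninformed jammer are studied in \cite{DWH}. Theorem \ref{jam} allows any number of senders and an informed entangled jammer, and uses no key.

Section \ref{facts} collects notation and facts. Section \ref{pinter} proves Theorem \ref{inter}, and Section \ref{eamac} applies it to entanglement-assisted channels. Section \ref{punion} proves Theorem \ref{union}, and Section \ref{jammed} treats jammed channels. The Appendix proves three auxiliary lemmas and Proposition \ref{counter}.

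\section{Notations and Facts}\label{facts}
Logarithms are natural, $\|\cdot\|$ is the operator norm, and $Z^*$ is the adjoint of $Z$. For Hermitian $F$, the symbol $\{F>r\}$ denotes the corresponding spectral projector. We write $M_V:=\prod_{i\in V}M_i$ and $R_V:=\sum_{i\in V}R_i$. The \emph{column} of a family $(Z_j)$ is the operator $\sum_jZ_j\otimes|j\rangle$, whose norm is $\|\sum_jZ_j^*Z_j\|^{1/2}$.

\begin{fact}[Hayashi--Nagaoka \cite{HN}]\label{hn}
If $0\preceq T\preceq\I$ and $Y\succeq0$, then $\I-(T+Y)^{-1/2}T(T+Y)^{-1/2}\preceq2(\I-T)+4Y$.
\end{fact}

\begin{fact}[Matrix Chernoff bound {\cite[Theorem 5.1.1]{Tropp}}]\label{chernoff}
Let $Y_j$ be independent random operators in dimension $D$ with $0\preceq Y_j\preceq a\I$. For every $\theta>0$,
\[
\E\Big\|\sum_jY_j\Big\|\le\frac{e^\theta-1}{\theta}\Big\|\sum_j\E Y_j\Big\|+\frac{a\ln D}{\theta}.
\]
\end{fact}

\begin{fact}[Schur--Weyl estimates \cite{KW,Harrow,IO}]\label{sw}
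Fix $d$. For a partition $\lambda$ of $N$ with at most $d$ rows, let $\Pi_\lambda$ be the isotypic projector of the symmetric group on $(\mathbb C^d)^{\otimes N}$.
\begin{enumerate}
\item $\tr\,\Pi_\lambda$ equals $e^{NH(\lambda/N)}$ up to a factor $\poly(N)$.
\item $\tr[\Pi_\lambda\rho^{\otimes N}]\le\poly(N)\,e^{-ND(\lambda/N\|\mathrm{spec}\,\rho)}$, with the spectrum in decreasing order.
\item For fixed $j$, the sum of the cycles $(t_1\,t_2\cdots t_j)$ over all ordered tuples of distinct positions acts on the range of $\Pi_\lambda$ as the scalar $\sum_i\lambda_i^j+O(N^{j-1})$.
\end{enumerate}
\end{fact}

\begin{fact}[Geometric mean \cite{Bhatia}]\label{gm}
For $Y,Z\succ0$, let $Y\#Z:=Y^{1/2}(Y^{-1/2}ZY^{-1/2})^{1/2}Y^{1/2}$. This mean respects direct sums and tensor products, $\det(Y\#Z)=(\det Y\det Z)^{1/2}$, and $Y\#Z\preceq(sY+s^{-1}Z)/2$ for all $s>0$. For $2\times2$ matrices, $Y\#Z$ is a positive multiple of $Y/\sqrt{\det Y}+Z/\sqrt{\det Z}$.
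\end{fact}

\section{Proof of Theorem \ref{inter}}\label{pinter}
For $V\subseteq[k]$, define
\[
\|Z\|_V^2:=w_V\|\E_V(Z^*Z)\|=w_V\max_\sigma\tr[(\omega_V\otimes\sigma)Z^*Z].
\]
The second expression shows that $\|\cdot\|_V$ is a seminorm, and $\|\cdot\|_\emptyset$ is the operator norm. The maps $\E_V$ are positive and unital, and $\E_V\E_{V'}=\E_{V\cup V'}$.

We say that $Z$ \emph{lives on} $W$ if it acts only on $A_WB$. In that case $\E_V(Z^*YZ)=Z^*\E_V(Y)Z$ whenever $V\cap W=\emptyset$. Averaging first over $V\setminus W$ and then over $V\cap W$ gives
\begin{equation}\label{prod}
\|YZ\|_V\le\|Y\|_{V\setminus W}\,\|Z\|_{V\cap W}\qquad\text{if $Z$ lives on $W$.}
\end{equation}
In particular, $\|YZ\|_V\le\|Y\|\,\|Z\|_V$ for all $Y,Z$.

\subsection{Construction of the intersection operator}
Multiplication from the left preserves a bound on $\|\cdot\|_V$, but multiplication from the right need not. A product of the tests therefore inherits only the bound of its last factor. We use instead a combination $\sum_VT_VC_V$ with $\sum_VC_V=\I$. The coefficients come from a truncation in the spirit of Cuculescu's stopping projections \cite{Cuc}, carried out over the lattice of subsets of $[k]$.

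\begin{lemma}[Truncation]\label{trunc}
Let $\|K\|\le1$ and $\|K\|_{[k]}\le1$. There are operators $D_W$ living on $W$, for $\emptyset\ne W\subsetneq[k]$, such that
\[
\|D_W\|_V\le c_k\quad(V\subseteq W),\qquad
\Big\|K\Big(\I+\sum_WD_W\Big)\Big\|_V\le c_k\quad(V\subseteq[k]).
\]
\end{lemma}
\begin{proof}
For $W\subseteq[k]$, put $G_W:=w_{W^c}\E_{W^c}(K^*K)$ and $P_W:=\{G_W>1\}$. Both live on $W$. By assumption, $G_\emptyset\preceq\I$ and $G_{[k]}=K^*K\preceq\I$. Since the weights multiply,
\begin{equation}\label{mart}
w_S\,\E_S(G_W)=G_{W\setminus S}\qquad(S\subseteq W).
\end{equation}
Set $D_\emptyset=Q_\emptyset:=\I$. For $W\ne\emptyset$, define recursively
\[
Y_W:=\sum_{U\subsetneq W}D_U,\qquad D_W:=-P_WY_W,\qquad Q_W:=\sum_{U\subseteq W}D_U=(\I-P_W)Y_W .
\]
These operators also live on $W$. We prove by induction on $|W|$ that
\begin{equation}\label{claim}
\|D_W\|_V\le b_{|W|},\qquad\|G_W^{1/2}Q_W\|_V\le b_{|W|}\qquad\text{for all }V\subseteq W,
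\end{equation}
where $b_j:=2^{j(j+1)/2}$. This holds for $W=\emptyset$.

Let $W\neq\emptyset$ and let $\widehat G:=\min(G_W,1)$ in the sense of functional calculus. Then $P_W\preceq\widehat G$ and $(\I-P_W)G_W\preceq\widehat G$. Hence both quantities in \eqref{claim} are at most $\|\widehat G^{1/2}Y_W\|_V$. By inclusion and exclusion,
\begin{equation}\label{ie}
Y_W=\sum_{V\subseteq U\subsetneq W}D_U+\sum_{\emptyset\ne S\subseteq V}(-1)^{|S|+1}Q_{W\setminus S}.
\end{equation}
Indeed, $D_U$ occurs in $Q_{W\setminus S}$ exactly when $S\subseteq V\setminus U$. Its coefficient in the second sum is thus $1$ if $V\not\subseteq U$, and $0$ otherwise.

For a term of the first sum we use $\widehat G\preceq\I$, which gives $\|\widehat G^{1/2}D_U\|_V\le\|D_U\|_V\le b_{|W|-1}$. For a term of the second sum,
\[
\|\widehat G^{1/2}Q_{W\setminus S}\|_V
\overset{a}{\le}\|G_W^{1/2}Q_{W\setminus S}\|_V
\overset{b}{=}\|G_{W\setminus S}^{1/2}Q_{W\setminus S}\|_{V\setminus S}
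\overset{c}{\le}b_{|W|-1}.
\]
Here $a$ uses $\widehat G\preceq G_W$, $b$ uses \eqref{mart} and the fact that $Q_{W\setminus S}$ does not act on $A_S$, and $c$ is the induction hypothesis. There are at most $2^{|W|}$ terms in \eqref{ie}, so \eqref{claim} follows.

Finally, $P_{[k]}=0$, so $D_{[k]}=0$. The second bound in \eqref{claim} for $W=[k]$ now reads $\|KQ_{[k]}\|_V\le b_k$, as required.
\end{proof}

\begin{lemma}[Gluing]\label{glue}
Let $\|K_V\|\le1$ and $\|K_V\|_V\le1$ for every nonempty $V\subseteq[k]$. There are operators $C_V$ with $\sum_VC_V=\I$ and $\|C_V\|\le c_k$ such that $Z:=\sum_VK_VC_V$ satisfies $\|Z\|_{V}\le c_k$ for every $V\subseteq[k]$.
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=1$, take $C_{\{1\}}=\I$. For $k>1$ and $\emptyset\ne W\subsetneq[k]$, regard $A_W$ as part of $B$ and apply the induction hypothesis to the operators $K_V$ with $V\subseteq W^c$. This gives
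\[
Z_W=\sum_{\emptyset\ne V\subseteq W^c}K_VC_V^W,\qquad\sum_VC^W_V=\I,\qquad\|C_V^W\|\le c_k,
\]
with $\|Z_W\|_V\le c_k$ for all $V\subseteq W^c$. Take $D_W$ from Lemma \ref{trunc} with $K=K_{[k]}$, and put
\[
Z:=K_{[k]}\Big(\I+\sum_WD_W\Big)-\sum_WZ_WD_W .
\]
The right coefficients of the $K_V$ in $Z$ are bounded by $c_k$, and they add up to $\I+\sum_WD_W-\sum_WD_W=\I$. Lemma \ref{trunc} bounds the first term in every seminorm. For the other terms, \eqref{prod} gives $\|Z_WD_W\|_V\le\|Z_W\|_{V\setminus W}\|D_W\|_{V\cap W}\le c_k$.
\end{proof}

\begin{remark}\label{cl}
If the $A_i$ are classical and the $K_V$ are block diagonal over their values, then so is every operator constructed above.
\end{remark}

\subsection{Proof of the properties of $\Pi^\star$}
The operator $Z$ need not be normal. The next lemma rounds it to a projector. It is an operator counterpart of the comparison between the optimal binary testing error and the harmonic overlap, for which see \cite{NBHWX} and the references there.

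\begin{lemma}[Rounding]\label{round}
For every operator $Z$ on a finite-dimensional space $\cH$, there is a projector $\Pi$ with $\Pi\preceq4Z^*Z$ and $\I-\Pi\preceq4(\I-Z)(\I-Z)^*$.
\end{lemma}
\begin{proof}
Put $Y:=\I-Z$. Since $Y+Z=\I$, both $ZZ^*+YY^*$ and $Z^*Z+Y^*Y$ are at least $\I/2$. The maps $v\mapsto(Z^*v,Y^*v)$ and $v\mapsto(Yv,-Zv)$ from $\cH$ to $\cH\oplus\cH$ are therefore injective. Their ranges are orthogonal because $ZY=YZ$, and so they are complementary. The projectors onto these ranges add up to the identity. The upper left block of this identity is
\[
Z^*(ZZ^*+YY^*)^{-1}Z+Y(Z^*Z+Y^*Y)^{-1}Y^*=\I .
\]
Call the first term $T$. Then $0\preceq T\preceq2Z^*Z$ and $0\preceq\I-T\preceq2YY^*$. The projector $\Pi:=\{T>1/2\}$ satisfies $\Pi\preceq2T$ and $\I-\Pi\preceq2(\I-T)$.
\end{proof}

Since $T_V^2\preceq T_V$, Lemma \ref{glue} applies with $K_V=T_V$. Let $\Pi^\star$ be the rounding of the resulting $Z$.

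\subsubsection*{Proof of \eqref{i1}} We have $\I-Z=\sum_V(\I-T_V)C_V$. The Cauchy--Schwarz inequality gives
\[
\I-\Pi^\star\preceq4(\I-Z)(\I-Z)^*\preceq4\Big(\sum_V\|C_V\|^2\Big)\sum_V(\I-T_V)^2\preceq c_k\sum_V(\I-T_V).
\]

\subsubsection*{Proof of \eqref{i2}} We have $w_V\|\E_V(\Pi^\star)\|\le4\|Z\|_V^2\le c_k$. \hfill$\square$

\section{Communication Over Entanglement-Assisted Multiple Access Channels}\label{eamac}
\begin{definition}
Let $\cN$ be a channel from $A_1'\cdots A_k'$ to $B$. In an $(M_1,\dots,M_k,\eps)$ code, each sender shares a finite-dimensional state with the receiver, independently of the other senders. Sender $i$ encodes a uniform message $m_i\in[M_i]$ by a channel from her share to $A_i'$. The receiver measures $B$ and his shares, and recovers $\m$ with probability at least $1-\eps$.
\end{definition}

Call $\rho_{A_1\cdots A_kB}$ an \emph{output state} if $\rho=\cN(\bigotimes_i\phi_{A_iA_i'})$ for some states $\phi_{A_iA_i'}$. With $\omega_i:=\rho_{A_i}$, define
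\[
\beta_V^\eps(\rho):=\min\big\{\|\E_V(T)\|:\ 0\preceq T\preceq\I,\ \tr[T\rho]\ge1-\eps\big\}.
\]
This is the optimal type II error for testing $\rho$ against all states $\omega_V\otimes\sigma$. For one sender, it is the quantity in the converse of Matthews and Wehner \cite{MW}.

\begin{theorem}\label{ea}
Let $\eps\in(0,1)$. If some output state satisfies $M_V\beta_V^\eps(\rho)\le\eps^{|V|}$ for all $V\ne\emptyset$, then an $(M_1,\dots,M_k,c_k\eps)$ code exists. Conversely, if an $(M_1,\dots,M_k,\eps)$ code exists, then some output state satisfies $M_V\beta^\eps_V(\rho)\le1$ for all $V\neq\emptyset$.
\end{theorem}
\begin{proof}
(\textbf{Achievability}) Apply Theorem \ref{inter} to the optimal tests, with $w_i=M_i/\eps$. We use position-based coding \cite{AJWp,QWW}. Sender $i$ shares $M_i$ copies of $\phi_{A_iA_i'}$ with the receiver and transmits her part of copy $m_i$. Let $\Pi_\m$ be $\Pi^\star$ acting on $B$ and the copies selected by $\m$. The receiver uses the square-root measurement of these projectors.

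Suppose that $\m$ is sent and that $\m'$ differs from it exactly on $V$. Then $\Pi_{\m'}$ has expectation $\tr[\rho\,\E_V(\Pi^\star)]$. By Fact \ref{hn}, the error is at most
\[
2\,\tr[\rho(\I-\Pi^\star)]+4\sum_{V\ne\emptyset}M_V\|\E_V(\Pi^\star)\|\le c_k\eps+c_k\sum_{V\ne\emptyset}\eps^{|V|}\le c_k\eps .
\]

(\textbf{Converse}) Let $A_i$ consist of a copy of $m_i$ and the receiver's $i$-th share. These two parts are in a product state. If $\{\Lambda_\m\}$ is the decoder, the test $T=\sum_\m|\m\rangle\langle\m|\otimes\Lambda_\m$ accepts $\rho$ with probability at least $1-\eps$. Averaging $T$ over the messages in $V$ gives an operator at most $\I/M_V$. Averaging further over the shares preserves this bound.
\end{proof}

\section{Proof of Theorem \ref{union}}\label{punion}
Small pairwise commutators and a bounded sum do not suffice for \eqref{u1}. Take the $2d$ rank-one projectors $K_m$ of two mutually unbiased bases of $\mathbb C^d$. They add up to $2\I$, and their commutators have norm at most $d^{-1/2}$. However, $\|\sum_{m\in S}K_m\|\le1+L/\sqrt d$ when $|S|\le L$. A list of size $L$ thus contains the index of a uniformly chosen state $K_m$ with probability at most $(1+L/\sqrt d)/2$. We use the randomness of the code to make all the commutators small \emph{together}.

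\subsection{Sampling}
Consider functions $Z$ of independent variables, each distributed as some $X_i$, with at most two variables for each $i$. The values of $Z$ are operators from $\cH$ to a finite-dimensional space. Give a variable distributed as $X_i$ the two weights $w_i:=M_ie^\theta$ and $\bar w_i:=w_i/\eta^2$, and let the weight of a set of variables be the product of their weights. Define
\[
\tn{Z}_w^2:=\max_V\ \max\ w_V\|\E_V(Z^*Z)\| ,
\]
where $V$ ranges over all sets of variables of $Z$, and the inner maximum is over the values of the others. Define $\tn{Z}_{\bar w}$ in the same way. The term $V=\emptyset$ is $\|Z\|_\infty^2$, where $\|Z\|_\infty$ is the largest norm of a value of $Z$. By \eqref{hyp}, $\tn{K}_{\bar w}\le1$. The argument for \eqref{prod} and the definition of the weights give
\begin{equation}\label{rules}
\tn{YZ}_{\bar w}\le\tn{Y}_{\bar w}\tn{Z}_{\bar w},\qquad
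\tn{Z}_w\le\max\{\|Z\|_\infty,\ \eta\tn{Z}_{\bar w}\},
\end{equation}
where the variables of $YZ$ are those of $Y$ together with those of $Z$.

To \emph{sample} a variable distributed as $X_i$ means to substitute at most $M_i$ independent copies for it and to form the column of the results. This yields a random function $Z'$ of the remaining variables.

\begin{lemma}\label{sample}
$\E\tn{Z'}_w^2\le\ell\,\tn{Z}_w^2$, and the same holds for $\bar w$.
\end{lemma}
\begin{proof}
For a value $x$ of the sampled variable, let $Y(x)$ be the direct sum of the operators $w_V\E_V(Z^*Z)$, over all sets $V$ of remaining variables and all values of the remaining variables outside $V$. Its dimension is at most $\dim\cH\prod_i(2|\Omega_i|)^2$. If $x_1,x_2,\dots$ are the samples, then $\tn{Z'}_w^2=\|\sum_jY(x_j)\|$. With $a=\tn{Z}_w^2$, we have $0\preceq Y(x)\preceq a\I$ and $\|\sum_j\E Y(x_j)\|\le M_ia/w_i\le ae^{-\theta}$. Now apply Fact \ref{chernoff}. The proof for $\bar w$ is identical.
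\end{proof}

\begin{lemma}\label{strong}
Let $N:=\sum_\m K_\m^2$. Let $\Delta_1$ and $\Delta_2$ be the norms of the columns $([K_\m,K_{\m'}])_{\m,\m'}$ and $([K_\m,N])_\m$. Then
\[
\E\|N\|\le\ell^k,\qquad\E\Delta_1\le c_k\eta\,\ell^k,\qquad\E\Delta_2\le c_k\eta\,\ell^{3k/2}.
\]
\end{lemma}
\begin{proof}
The first bound follows by sampling all $k$ variables of $K$. For the others we use the standard decoupling by random partitions.

Fix $V\ne\emptyset$, and colour each index of each codebook $i\in V$ red or blue by a fair coin. Call $(\m,\m')$ \emph{retained} if the two tuples agree outside $V$, while $m_i$ is red and $m_i'$ is blue for all $i\in V$. A pair that differs exactly on $V$ is retained with probability $4^{-|V|}$, and no other pair is retained. Write $[K_\m,N]=\sum_{\m'\neq\m}[K_\m,K_{\m'}^2]$. Each of the two columns is then a sum over $V$ of $4^{|V|}$ times an average, over colourings, of columns involving only retained pairs. It suffices to bound these for a fixed $V$ and a fixed colouring. The red codewords, the blue codewords and the codebooks outside $V$ are independent.

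Consider $[K_x,K_{x'}]$ with $x'_{V^c}=x_{V^c}$, as a function of $(x,x'_V)$. By \eqref{hyp} and \eqref{rules}, its $w$-norm is at most $2\eta$. Sample $x'_V$ from the blue codewords. This turns $[K_x,K_{x'}]$ into a column $D(x)$, and $K_{x'}$ into a column $Q(x_{V^c})$. By Lemma \ref{sample},
\[
\E\tn{D}_w^2\le4\eta^2\ell^k,\qquad\E\tn{Q}_{\bar w}^2\le\ell^k .
\]
Next sample $x$, using the red codewords for $i\in V$ and all codewords for $i\notin V$. This turns $D$ into the first retained column, whose expected norm is therefore at most $2\eta\ell^k$.

The second retained column comes from sampling $x$ in the same way in
\[
C(x):=[K_x,Q^*Q]=Q^*D-D^*Q .
\]
The second expression gives $\|C\|_\infty\le2\tn{Q}_{\bar w}\tn{D}_w$. The first gives $\tn{C}_{\bar w}\le2\tn{Q^*Q}_{\bar w}\le2\tn{Q}_{\bar w}^2$. By \eqref{rules} and Cauchy--Schwarz, $\E\tn{C}_w\le6\eta\ell^k$. Conditionally on the blue codewords, sampling $x$ costs a further factor of at most $\ell^{k/2}$.
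\end{proof}

\subsection{Construction of the measurement}
By Markov's inequality, with probability at least $1/2$ the code satisfies
\[
\|N\|\le L/4,\qquad\Delta_1/L+\Delta_2/L^{3/2}\le c_k\eta .
\]
Fix such a code. Define an instrument with the Hermitian Kraus operators
\[
E_\m:=\sqrt{2/L}\,K_\m,\qquad E_0:=(\I-2N/L)^{1/2}.
\]
The column $([K_\m,(2N/L)^j])_\m$ has norm at most $j2^{1-j}\cdot2\Delta_2/L$. Summing the power series of $\sqrt{1-z}$ shows that the column $([K_\m,E_0])_\m$ has norm at most $2\Delta_2/L$. Hence the column of all commutators $[E_j,E_{j'}]$, including the outcome $0$, has norm $\kappa\le c_k\eta$.

Apply the instrument $T:=\lceil\eta^{-1/3}\rceil$ times, and let $f_\m$ be the fraction of outcomes equal to $\m$. Output
\[
S:=\{\m:\ f_\m\ge1/L\}.
\]
This set has at most $L$ elements.

\subsection{Proof of the properties of $S$}
The outcomes $j_1,\dots,j_T$ are described by the isometry
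\[
\psi\mapsto\sum_{j_1,\dots,j_T}E_{j_T}\cdots E_{j_1}\psi\otimes|j_1,\dots,j_T\rangle .
\]
Swapping two adjacent outcome registers changes it by at most $\kappa$ in norm. Every permutation is a product of at most $T^2/2$ such swaps. Therefore, for every state, permuting the outcomes changes the probability of any event by at most $T^2\kappa\le c_k\eta^{1/3}$.

\subsubsection*{Proof of \eqref{u1}} Moving one or two outcomes to the front gives
\[
\E f_\m\ge\tr[\rho E_\m^2]-T^2\kappa,\qquad\E f_\m^2\le\tr[\rho E_\m^4]+1/T+T^2\kappa .
\]
Thus $\E(1-Lf_\m/2)^2\le\tr[\rho(\I-K_\m^2)^2]+c_kL^2\eta^{1/3}$. If $\m\notin S$, then $(1-Lf_\m/2)^2>1/4$. Markov's inequality gives \eqref{u1}.

\subsubsection*{Proof of \eqref{u2}} We apply the permutation bound to the single event $\{j_t\in\mathcal B\}$:
\[
\Pr\{S\cap\mathcal B\ne\emptyset\}\le L\,\E\sum_{\m\in\mathcal B}f_\m=\frac LT\sum_{t=1}^T\Pr\{j_t\in\mathcal B\}
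\le2\sum_{\m\in\mathcal B}\tr[\rho K_\m^2]+LT^2\kappa .
\]
This proves Theorem \ref{union}. \hfill$\square$

\section{Communication Over Jammed Classical-Quantum Multiple Access Channels}\label{jammed}
\subsection{The joint typicality decoder}
Fix a dimension $d$, finite alphabets $\mathcal U,\mathcal X_1,\dots,\mathcal X_k$, and conditional distributions $P_{X_i|U}$. Given a sequence $u\in\mathcal U^n$, draw the letters of a codeword of sender $i$ independently from $P_{X_i|U}(\cdot|u_t)$. Let $x=(x_1,\dots,x_k)$ denote a tuple of $n$-letter words, and let $x(t)$ be its tuple of letters at time $t$.

As in universal coding \cite{Hayashi}, we measure entropy by Young diagrams. For a set $I\subseteq[n]$ of positions, let $H_I:=\sum_\lambda|I|\,H(\lambda/|I|)\,\Pi_\lambda$, acting on those factors of $(\mathbb C^d)^{\otimes n}$. For a sequence $z$, let $H_z$ be the sum of the $H_I$ over the level sets $I$ of $z$. The \emph{empirical conditional information} is the observable
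\[
F_V(x):=\frac1n\big(H_{(u,x_{V^c})}-H_{(u,x)}\big).
\]
The terms within one $F_V(x)$ commute, since their sets of positions are nested or disjoint. Observables with different $V$ or $x$ need not commute.

\begin{lemma}\label{types}
The following hold uniformly in $u,x,x'$.
\begin{enumerate}
\item For fixed continuous $f,g$, we have $\|[f(F_V(x)),g(F_{V'}(x'))]\|\to0$ as $n\to\infty$.
\item $\E_V\{F_V\ge r\}\preceq\poly(n)\,e^{-nr}\,\I$.
\item For $\delta>0$ there is $c>0$ such that, for large $n$ and every state $\bigotimes_t\rho_{u_t,x(t)}$, the outcome of $F_V(x)$ is within $\delta$ of $I(X_V;B|X_{V^c}U)$ except with probability $e^{-cn}$. Here the information is evaluated with the joint type of $(u,x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{atypes}.
\end{proof}

\begin{corollary}[Joint typicality decoder]\label{decoder}
Let $R_i>0$, $M_i=\lceil e^{nR_i}\rceil$ and $\delta\in(0,1)$. For large $n$ there are operators $0\preceq K_x\preceq\I$ that satisfy \eqref{hyp} with $\theta=n\delta/(4k)$ and $\eta=\eta_n\to0$, such that, uniformly in $x$ and in the state $\rho$,
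\begin{equation}\label{accept}
\tr[\rho(\I-K_x^2)^2]\le c_k\sum_{V\ne\emptyset}\tr\big[\rho\,\{F_V(x)<R_V+2\delta\}\big]+o(1).
\end{equation}
Thus Theorem \ref{union} applies with list size $O(\delta^{-k})$ and vanishing additive terms.
\end{corollary}
\begin{proof}
Let $\varphi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\delta]$ and to $1$ on $[2\delta,\infty)$. Put $\varphi_V:=\varphi(F_V(x)-R_V)$. Let $\Phi$ be the product of all the $\varphi_V$ in a fixed order, and let $K_V$ be the same product with $\varphi_V$ moved to the right end. By Lemma \ref{types}, $\|K_V-\Phi\|=o(1)$, and $\|K_V\|_V\le1$ for the weights $M_ie^{n\delta/(2k)}$ when $n$ is large.

Lemma \ref{glue} and Remark \ref{cl} give $Z=\sum_VK_VC_V$ with
\[
\E_V(Z^*Z)\preceq c_kM_V^{-1}e^{-n\delta|V|/(2k)}\,\I .
\]
Since $\sum_VC_V=\I$, we also have $\|Z-\Phi\|=o(1)$. Put $K_x:=Z_x^*Z_x/\max\{1,\|Z\|^2\}$. Then $K_x^2\preceq Z_x^*Z_x$ and $\|K_x-\Phi_x^*\Phi_x\|=o(1)$. By Lemma \ref{types}, the commutators of the $K_x$ tend to zero uniformly. Let $\eta_n$ be the maximum of their norms and $1/n$. Then \eqref{hyp} holds for large $n$.

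Finally, $K_x^2$ is within $o(1)$ of a product in which each $\varphi_V$ occurs four times. Repeated use of $\I-YY'=(\I-Y)+Y(\I-Y')$ gives
\[
\|(\I-K_x^2)\rho^{1/2}\|_2\le4\sum_V\|(\I-\varphi_V)\rho^{1/2}\|_2+o(1),
\]
which implies \eqref{accept}.
\end{proof}

\subsection{The capacity region}
For every input tuple $a\in\mathcal X_1\times\dots\times\mathcal X_k$, let $\cN_a$ be a quantum channel from the jammer's system $J$ to the receiver's system $B$, both finite-dimensional. Let $\sG\succeq0$ be a cost observable on $J$, let $\sigma_0$ be a state of cost zero, and let $\Lambda>0$. A state on $J^{\otimes n}$ is \emph{admissible} if it is supported on $\{\sum_t\sG_t\le n\Lambda\}$. Taking $\sG=0$ removes the constraint.

\begin{definition}
A code with list size $L$ consists of deterministic encoders $[M_i]\to\mathcal X_i^n$ and a POVM on $B^{\otimes n}$ whose outcome is a set $S$ of at most $L$ message tuples. If $\m$ is encoded as $x$ and the jammer uses $\tau$, the received state is $(\bigotimes_t\cN_{x(t)})(\tau)$. The error of the code is
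\[
\frac1{M_{[k]}}\sum_\m\ \max_{\tau\ \mathrm{admissible}}\Pr\{\m\notin S\mid\m,\tau\}.
\]
A rate tuple is achievable if there are codes with $\liminf_n n^{-1}\ln M_i\ge R_i$ whose error tends to zero.
\end{definition}

For a distribution $P=P_U\prod_iP_{X_i|U}$ with $U$ finite, define
\[
I_V(P):=\min\Big\{I(X_V;B|X_{V^c}U):\ \sum_{u,a}P(u,a)\tr[\sG\sigma_{u,a}]\le\Lambda\Big\}.
\]
The minimum is over states $\sigma_{u,a}$ on $J$, and $B$ is in the state $\cN_a(\sigma_{u,a})$ given $(u,a)$. Let $\mathcal R$ be the closure of the set of nonnegative tuples such that, for some $P$, we have $R_V\le I_V(P)$ for all $V\ne\emptyset$.

\begin{theorem}\label{jam}
The closure of the set of rate tuples achievable with a list size independent of $n$ is $\mathcal R$. Lists of size $e^{o(n)}$ do not enlarge it. If the sets $\{\cN_a(\sigma):\sigma\text{ a state}\}$ are disjoint for distinct $a$, then $\mathcal R$ is also the capacity region for list size one.
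\end{theorem}

\begin{remark}
It suffices to take $|\mathcal U|\le2^k$. Indeed, by convex duality $I_V(P)$ is a maximum, over one Lagrange multiplier, of an average over $u$. Fix the optimal multipliers and apply Carath\'eodory's theorem to these $2^k-1$ averages.
\end{remark}

We need two auxiliary lemmas, which are proved in Appendices \ref{adef} and \ref{apin}. The first is a version of the constrained de Finetti reduction \cite{DSW,LW}. The second is the pinning argument of \cite{Mon,RT}.

\begin{lemma}\label{definetti}
Let $z$ be a sequence over a fixed finite alphabet, and let the test $T$ on $J^{\otimes n}$ commute with the permutations that fix $z$. For $\xi>0$ there is $c=c(\xi,\sG)>0$ such that every admissible $\tau$ satisfies
\[
\tr[T\tau]\le\poly(n)\max\Big\{e^{-cn},\ \max_\sigma\tr\Big[T\bigotimes_t\sigma_{z_t}\Big]\Big\},
\]
where the inner maximum is over families with $n^{-1}\sum_t\tr[\sG\sigma_{z_t}]\le\Lambda+\xi$.
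\end{lemma}

\begin{lemma}\label{pin}
For $\xi>0$, every codebook over a finite alphabet $\mathcal X$ has a subcode, containing at least a fraction $c(\xi,|\mathcal X|)>0$ of the messages, whose uniformly chosen codeword satisfies
\[
n^{-2}\sum_{s,t}\|P_{X(s)X(t)}-P_{X(s)}\times P_{X(t)}\|_1\le\xi .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{jam}]
(\textbf{Achievability}) A sender of rate zero transmits a fixed sequence, which we append to $u$. This leaves $I_V(P)$ unchanged for sets $V$ of the other senders, and the argument below allows the channel to depend on $u$. After scaling the rates down slightly, we may therefore assume that all $R_i>0$ and that
\[
(1-\gamma)I_V(P)\ge R_V+4\delta\qquad\text{for all }V\neq\emptyset,
\]
for some $\gamma,\delta\in(0,1)$.

\subsubsection*{Codebook Generation and Encoding} Fix sequences $u$ whose types tend to $P_U$, and draw a random code as above. Each sender transmits the codeword of her message.

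\subsubsection*{Decoding Strategy} The receiver proceeds in three steps. The last is used only for list size one.

\emph{Step 1.} Independently at each position, with probability $\gamma$ he applies a fixed informationally complete POVM, records its outcome $y_t$, and replaces the system by an orthogonal flag. Otherwise he keeps the system and records $y_t=*$. Let $\widehat\cN_x$ be the resulting channel from $J^{\otimes n}$ to the quantum output $\widehat B^n$ and the record $y$. Passing from $B$ to $\widehat B$ multiplies each conditional information by $1-\gamma$. The single-letter distribution $p(\cdot|a,\sigma)$ of the record determines $\cN_a(\sigma)$.

\emph{Step 2.} He applies the measurement of Corollary \ref{decoder} to $\widehat B^n$ and obtains a list $S$.

\emph{Step 3.} Let $\mathcal A$ be the compact set of distributions of the form $Q(a,a')\,p(y|a,\sigma_{a,a'})$, with $Q$ and $\sigma_{a,a'}$ arbitrary. For a constant $\beta>0$ chosen below, say that $x$ \emph{passes against} $x'$ if the joint type of $(x,x',y)$ is within $\beta$ of $\mathcal A$. He outputs a tuple in $S$ that passes against every other tuple in $S$, if there is one.

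\subsubsection*{Error Analysis for Step 2} By compactness there is $\xi>0$ with the following property. For every distribution within $\xi$ of $P$, and all states $\sigma_{u,a}$ of average cost at most $\Lambda+\xi$ under it, we have $I(X_V;\widehat B|X_{V^c}U)\ge R_V+3\delta$ for all $V\ne\emptyset$.

Suppose that the type of $(u,x)$ is within $\xi$ of $P$. The test $\widehat\cN_x^*(\{F_V(x)<R_V+2\delta\})$ commutes with the permutations fixing $(u,x)$. By Lemma \ref{definetti} and part 3 of Lemma \ref{types}, it has exponentially small probability in every admissible state. By \eqref{accept} and \eqref{u1}, the transmitted tuple is then in $S$ with probability $1-o(1)$, uniformly over the jammer's state.

The expected fraction of message tuples with any other type tends to zero. The measurement exists with probability at least $1/2$, so some code has vanishing error. This proves the statement for constant list size.

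\subsubsection*{Error Analysis for Step 3} Assume now that the output sets are disjoint. We have $R_i<I_{\{i\}}(P)\le H(X_i|U)$. By the method of types there is thus $h>0$ such that, with probability $1-o(1)$, a given codeword is at Hamming distance more than $hn$ from all other codewords in its codebook.

Choose $\beta$ so small that two tuples which pass against each other differ in at most $hn$ positions. This is possible by compactness. Otherwise a limiting joint type would give positive mass to a pair $a\ne a'$ with $p(\cdot|a,\sigma)=p(\cdot|a',\sigma')$, and then $\cN_a(\sigma)=\cN_{a'}(\sigma')$. It remains to show that the transmitted tuple passes against every other member of $S$.

Condition on the transmitted words $x$. Let $\mathbf 1_{x,x'}$ be the indicator of the records for which $x$ fails against $x'$. Apply \eqref{u2} to the state of $\widehat B^n$ given $y$, with $\mathcal B$ the set of other tuples against which $x$ fails, and average over $y$. For every $\tau$, the probability that $x$ fails against a member of $S$ is at most
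\begin{equation}\label{fail}
2\Big\|\sum_{\m'\ne\m}Y(x_{\m'})\Big\|+o(1),\qquad Y(x'):=\widehat\cN_x^*\big(K_{x'}^2\otimes\mathbf 1_{x,x'}\big),
\end{equation}
where $x_{\m'}$ denotes the codewords of $\m'$.

Hoeffding's inequality and Lemma \ref{definetti}, with $z=(x,x')$ and $\sG=0$, give $\|Y(x')\|\le\|\widehat\cN_x^*(\I\otimes\mathbf 1_{x,x'})\|\le e^{-cn}$. Consider the tuples $\m'$ that differ from $\m$ exactly on $V$. Their codewords in $V$ are independent of $x$. Regard $Y^{1/2}$ as a function of $x'_V$, with $x'_{V^c}=x_{V^c}$. Since $\widehat\cN_x^*$ is positive and unital, \eqref{hyp} gives
\[
\tn{Y^{1/2}}_w^2\le\max\{e^{-cn},\eta_n^2\}.
\]
Apply Lemma \ref{sample} on $J^{\otimes n}$, where $\ell$ is again bounded, and sum over $V$. The expectation of \eqref{fail} over the code tends to zero. As before, some code has vanishing error.

(\textbf{Converse}) Take a sequence of codes with vanishing error and list size $e^{o(n)}$, and fix $\zeta\in(0,1)$. Apply Lemma \ref{pin} to each codebook, with $\xi$ to be chosen. The product of the subcodes contains a constant fraction of the tuples, so its error still vanishes. From now on the messages are uniform on these subcodes. Let $U$ be uniform on $[n]$, and let $P^{(n)}$ be the distribution of $(U,X(U))$. The inputs are independent given $U$.

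Fix $V$, and let $\sigma_{t,a}$ attain $I_V(P^{(n)})$. Suppose that the jammer answers $x$ with
\[
\tau_x:=\bigotimes_t\big((1-\zeta)\sigma_{t,x(t)}+\zeta\sigma_0\big).
\]
Jointly over the messages and the measurement, $n^{-1}\sum_t\sG_t$ has mean at most $(1-\zeta)\Lambda$ and variance at most $\|\sG\|^2(k\xi+1/n)$. Take $\xi$ small, depending on $\zeta$, and $n$ large. By Chebyshev's inequality and the gentle measurement lemma, the states $\tau_x$ are on average within trace distance $\zeta$ of admissible states. The error under this attack is therefore at most $\zeta+o(1)$.

Fano's inequality for lists and the Holevo bound give
\[
(1-\zeta)\,nR_V\le I(\m_V;B^n|\m_{V^c})+o(n).
\]
Given $\m$, the output is a product state. Subadditivity of entropy, followed by convexity of the information in the jammer's states, gives
\[
I(\m_V;B^n|\m_{V^c})\le\sum_tI\big(X_V(t);B_t|X_{V^c}(t)\big)\le n\big(I_V(P^{(n)})+\zeta\ln\dim B\big).
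\]
Thus $R_V\le I_V(P^{(n)})+O(\zeta)$ for large $n$, with the same $P^{(n)}$ for every $V$. Since $\zeta$ is arbitrary, the rate tuple lies in $\mathcal R$.
\end{proof}

\section{Conclusion}
The additive loss in intersecting quantum tests can be removed when the alternatives decouple sets of senders and the thresholds multiply. For a random code, the resulting typicality tests can be measured together on any state. The receiver then holds a short classical list that obeys a union bound, and classical decoding arguments can be run on this list, as in Step 3 above.

We have not optimized $c_k$, and we have treated only independent codebooks. It would be useful to extend both theorems to superposition codes, and to decide whether the additive terms of the joint typicality decoder can be made exponentially small.

\section{Appendix}
\subsection{Proof of Lemma \ref{types}}\label{atypes}
\emph{Part 1.} For $I\subseteq[n]$ and $j\le d$, let $Z_{I,j}$ be $n^{-j}$ times the sum of the cycles $(t_1\cdots t_j)$ over ordered tuples of distinct positions in $I$. These operators are contractions. Disjoint cycles commute, and at most $jj'n^{j+j'-1}$ pairs of tuples overlap. Hence
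\[
\|[Z_{I,j},Z_{I',j'}]\|\le2jj'/n\qquad\text{for all }I,I'.
\]
The operator $f(F_V(x))$ is a fixed continuous function of the vectors $\lambda^I/n$, where $\lambda^I$ is the Young diagram of one of the boundedly many sets $I$ occurring in $F_V(x)$. These vectors lie in the compact set of decreasing nonnegative vectors in $\mathbb R^d$ with sum at most one. The first $d$ power sums separate the points of this set.

By the Stone--Weierstrass theorem and part 3 of Fact \ref{sw}, for each $\xi>0$ the operator $f(F_V(x))$ is within $\xi+O(1/n)$ of a fixed polynomial in the $Z_{I,j}$. The same holds for $g(F_{V'}(x'))$. The commutator of the two polynomials is $O(1/n)$. Let $n\to\infty$ and then $\xi\to0$.

\emph{Part 2.} Condition on $x_{V^c}$ and on the joint type of $(u,x)$. Then $x_V$ is uniform on an orbit of the group $\Gamma$ of permutations fixing $(u,x_{V^c})$. Let $\Pi_\lambda$ be a product of isotypic projectors over the level sets of $(u,x_{V^c})$, and let $\Pi_\mu(x)$ be such a product over the level sets of $(u,x)$. Write $F(\lambda,\mu)$ for the corresponding value of $F_V$.

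The projector $\Pi_\mu(x)$ lies in the algebra generated by $\Gamma$, so its average under conjugation by $\Gamma$ is central in that algebra. This average acts on the range of $\Pi_\lambda$ as the scalar
\[
\frac{\tr[\Pi_\lambda\Pi_\mu(x)]}{\tr\,\Pi_\lambda}\le\frac{\tr\,\Pi_\mu(x)}{\tr\,\Pi_\lambda}\le\poly(n)\,e^{-nF(\lambda,\mu)},
\]
by part 1 of Fact \ref{sw}. Sum over the polynomially many pairs with $F(\lambda,\mu)\ge r$.

\emph{Part 3.} Let $I$ be one of the sets occurring in $F_V(x)$, and let $\bar\rho_I$ be the average of the states at its positions. Since $H_I$ is permutation invariant, we may symmetrize the state on $I$. The symmetrized state is at most $\poly(n)\bar\rho_I^{\otimes|I|}$, because a type class has probability at least $1/\poly(n)$ under its own type.

For $\xi>0$, it follows that $H_I$ differs from $|I|S(\bar\rho_I)$ by more than $\xi n$ only with exponentially small probability, where $S(\cdot)$ is the von Neumann entropy. This is trivial if $|I|\ln d\le\xi n$. Otherwise it follows from part 2 of Fact \ref{sw} and the uniform continuity of entropy. The $H_I$ in question commute, so a union bound finishes the proof. \hfill$\square$

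\subsection{Proof of Lemma \ref{definetti}}\label{adef}
Average $\tau$ over the permutations fixing $z$. This preserves $\tr[T\tau]$ and admissibility. The canonical purification $\psi$ of the averaged state lies in a tensor product of symmetric subspaces, one for each level set of $z$. This space has dimension $D=\poly(n)$. If $\phi=\bigotimes_t\phi_{z_t}$, with an independent Haar unit vector in $J\otimes J$ for each letter, then $\psi=D\,\E[\langle\phi|\psi\rangle\phi]$. Therefore
\[
\tr[T\tau]=\|T^{1/2}\psi\|^2\le D^2\max_\phi|\langle\phi|\psi\rangle|^2\,\langle\phi|T|\phi\rangle .
\]
If the marginals of $\phi$ have average cost at most $\Lambda+\xi$, bound the overlap by one. Otherwise, admissibility and Hoeffding's inequality give $|\langle\phi|\psi\rangle|^2\le\langle\phi|\{\sum_t\sG_t\le n\Lambda\}|\phi\rangle\le e^{-cn}$. \hfill$\square$

\subsection{Proof of Lemma \ref{pin}}\label{apin}
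Let $t_1,t_2,\dots$ be independent uniform positions, and let $h_j$ be the average of $H(X(t_{j+1})|X(t_1),\dots,X(t_j))$ over these positions. Then $0\le h_j\le\ln|\mathcal X|$, and $h_j-h_{j+1}$ is the average of $I(X(t_{j+1});X(t_{j+2})|X(t_1),\dots,X(t_j))$. For every integer $r\geq1$ there is thus a tuple $Z$ of fewer than $r$ fixed coordinates with
\[
n^{-2}\sum_{s,t}I(X(s);X(t)|Z)\le r^{-1}\ln|\mathcal X| .
\]
The values of $Z$ for which the conditional average is at most twice this bound have total probability at least $1/2$. One of them has probability at least $|\mathcal X|^{-r}/2$. It defines the subcode, and Pinsker's inequality gives the claim once $2\sqrt{r^{-1}\ln|\mathcal X|}\le\xi$. \hfill$\square$

\subsection{Proof of Proposition \ref{counter}}
Let $X$ be uniform on $\{\pm1\}$. Independently, let $Y$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $b_0=\frac12$ and $b_{\pm1}=-\frac12$. For small $a>0$, let $\rho_{xy}$ be the qubit state with Bloch vector $(x(a+b_y),0,y/2)$, and let $\rho_{XYB}$ be the joint state. The averages $\alpha_x:=\E_Y\rho_{xY}$ and $\nu_y:=\E_X\rho_{Xy}$ have Bloch vectors $(ax,0,0)$ and $(0,0,y/2)$. Consider
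\[
\Theta_{xy}:=\ln(\alpha_x\#\nu_y)-\tfrac12(\ln\alpha_x+\ln\nu_y).
\]
By Fact \ref{gm} this operator is traceless, and it vanishes for $y=0$.

Let $y=\pm1$ and $s:=\operatorname{artanh}\frac12$. By Fact \ref{gm}, the normalization of $\alpha_x\#\nu_y$ has Bloch vector $(ax,0,y\sinh s)/(1+\cosh s)+O(a^2)$. For a state with Bloch vector $v$, the traceless part of the logarithm has Pauli coefficients $v\operatorname{artanh}(|v|)/|v|$. Hence $\Theta_{xy}$ has Pauli coefficients $\frac{ax}2(s/\sinh s-1,0,0)+O(a^2)$, and
\[
g:=\E\,\tr[\rho_{XY}\Theta_{XY}]=\frac a8\Big(1-\frac s{\sinh s}\Big)+O(a^2).
\]
Here the expectation is over $(X,Y)$. Fix $a$ so small that $g>0$.

Put $\sigma_1:=\rho_X\otimes\rho_{YB}$, $\sigma_2:=\rho_Y\otimes\rho_{XB}$ and $I_j:=D(\rho_{XYB}\|\sigma_j)$. Then
\[
D(\rho_{XYB}\|\sigma_1\#\sigma_2)=\tfrac12(I_1+I_2)-g .
\]
Let $I_{12}:=I(XY;B)$ and $0<\delta<g/2$. Take $A_1=X^n$ and $A_2=Y^n$, with $\omega_1,\omega_2$ their distributions. By Lemma \ref{types}, the tests $T_V=\{F_V\ge I_V-\delta\}$ accept $\rho_{XYB}^{\otimes n}$ with probability tending to one, and satisfy $\E_V(T_V)\preceq e^{-n(I_V-2\delta)}\I$ for large $n$.

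Suppose that \eqref{i1} and \eqref{i2} held with $w_V=e^{n(I_V-2\delta)}$. Then $\tr[\Pi^\star\rho_{XYB}^{\otimes n}]\to1$, while Fact \ref{gm} would give
\[
\tr[\Pi^\star(\sigma_1\#\sigma_2)^{\otimes n}]\le\big(\tr[\Pi^\star\sigma_1^{\otimes n}]\,\tr[\Pi^\star\sigma_2^{\otimes n}]\big)^{1/2}\le c_2\,e^{-n((I_1+I_2)/2-2\delta)} .
\]
This exponent exceeds $D(\rho_{XYB}\|\sigma_1\#\sigma_2)$, which contradicts the converse of the quantum Stein lemma \cite{ON}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{WD} N. A. Warsi and A. Dasgupta, ``Intersection and union of subspaces with applications to communication over authenticated classical-quantum channels and composite hypothesis testing,'' arXiv preprint, Nov. 2023.
\bibitem{MSW} M. Mosonyi, Z. Szil\'agyi, and M. Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
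\bibitem{FHSSW} O. Fawzi, P. Hayden, I. Savov, P. Sen, and M. M. Wilde, ``Classical communication over a quantum interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{QWW} H. Qi, Q. Wang, and M. M. Wilde, ``Applications of position-based coding to classical communication over quantum channels,'' \emph{J. Phys. A}, vol. 51, 2018.
\bibitem{Sen} P. Sen, ``Unions, intersections and a one-shot quantum joint typicality lemma,'' \emph{S\=adhan\=a}, vol. 46, 2021.
\bibitem{Wilde} M. M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955.
\bibitem{Collins} B. Collins, ``The failure of simultaneous quantum typicality,'' arXiv:2609.25726.
\bibitem{AJWc} A. Anshu, R. Jain, and N. A. Warsi, ``A hypothesis testing approach for communication over entanglement-assisted compound quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
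\bibitem{HLM} A. W. Harrow, C. Y.-Y. Lin, and A. Montanaro, ``Sequential measurements, disturbance and property testing,'' in \emph{Proc. SODA}, 2017.
\bibitem{Ogata} Y. Ogata, ``Approximating macroscopic observables in quantum spin systems with commuting matrices,'' \emph{J. Funct. Anal.}, vol. 264, 2013.
\bibitem{Ahl} R. Ahlswede, ``The maximal error capacity of arbitrarily varying channels for constant list sizes,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{SG} A. D. Sarwate and M. Gastpar, ``State constraints and list decoding for the AVC,'' arXiv:cs/0701146.
\bibitem{Ahl80} R. Ahlswede, ``A method of coding and its application to arbitrarily varying channels,'' \emph{J. Combin. Inform. System Sci.}, vol. 5, 1980.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``On the capacity of the arbitrarily varying channel for maximum probability of error,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 57, 1981.
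\bibitem{BCC} H. Boche, M. Cai, and N. Cai, ``Message transmission over classical quantum channels with a jammer with side information: Message transmission capacity and resources,'' arXiv:1801.10550.
\bibitem{BDNW} H. Boche, C. Deppe, J. N\"otzel, and A. Winter, ``Fully quantum arbitrarily varying channels: Random coding capacity and capacity dichotomy,'' arXiv:1801.04572.
\bibitem{CYB} M. X. Cao, Y. Yao, and M. Berta, ``Channel coding against quantum jammers via minimax,'' arXiv:2505.11362.
\bibitem{DWH} A. Dasgupta, N. A. Warsi, and M. Hayashi, ``Universal tester for multiple independence testing and classical-quantum arbitrarily varying multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, 2025.
\bibitem{HN} M. Hayashi and H. Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{Tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol. 8, 2015.
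\bibitem{KW} M. Keyl and R. F. Werner, ``Estimating the spectrum of a density operator,'' \emph{Phys. Rev. A}, vol. 64, 2001.
\bibitem{Harrow} A. W. Harrow, ``Applications of coherent classical communication and the Schur transform to quantum information theory,'' arXiv:quant-ph/0512255.
\bibitem{IO} V. Ivanov and G. Olshanski, ``Kerov's central limit theorem for the Plancherel measure on Young diagrams,'' in \emph{Symmetric Functions 2001}, Kluwer, 2002.
\bibitem{Bhatia} R. Bhatia, \emph{Positive Definite Matrices}. Princeton Univ. Press, 2007.
\bibitem{Cuc} I. Cuculescu, ``Martingales on von Neumann algebras,'' \emph{J. Multivariate Anal.}, vol. 1, 1971.
\bibitem{NBHWX} T. Nuradha, S. Bhalerao, C. Hirche, M. M. Wilde, and M. Xu, ``Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing,'' arXiv:2611.30038.
\bibitem{MW} W. Matthews and S. Wehner, ``Finite blocklength converse bounds for quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
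\bibitem{AJWp} A. Anshu, R. Jain, and N. A. Warsi, ``Building blocks for communication over noisy quantum networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{Hayashi} M. Hayashi, ``Universal coding for classical-quantum channel,'' \emph{Commun. Math. Phys.}, vol. 289, 2009.
\bibitem{DSW} R. Duan, S. Severini, and A. Winter, ``On zero-error communication via quantum channels in the presence of noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{LW} C. Lancien and A. Winter, ``Flexible constrained de Finetti reductions and applications,'' \emph{J. Math. Phys.}, vol. 58, 2017.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
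\bibitem{ON} T. Ogawa and H. Nagaoka, ``Strong converse and Stein's lemma in quantum hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\end{thebibliography}
\end{document}
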